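\documentclass[runningheads,a4paper]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}

\allowdisplaybreaks

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{exm}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Minimax prediction under weak dependence:\\ the fourth root of the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Minimax prediction under weak dependence}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We study the prediction, with a convex Lipschitz loss, of a bounded stationary time series that satisfies Rio's weak dependence condition. The predictors are bounded Lipschitz functions of a fixed number of past values. They depend linearly on a parameter in a convex subset of the Euclidean unit ball of $\R^d$. Known oracle inequalities have a remainder of order $\sqrt{d/n}$, up to logarithms, whereas the optimal rate for independent data is $n^{-1/2}$. We show that, in the worst case over such problems and with the other constants fixed, the minimax expected excess risk is of order $\min(d^{1/4}n^{-1/2},n^{-1/3})$. The lower bound holds for constant predictors with the sup-norm loss. It also holds for the quantile loss, with a suitable dictionary and about $\log_2 d$ auxiliary series. The Gibbs estimator with a Gaussian prior attains it. If the loss involves one coordinate only and the parameter set is the whole ball, the rate is at most $(\log n)^2/\sqrt n$ for every $d$.
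\end{abstract}

\section{Introduction}

Statistical learning gives guarantees on a forecast without a model for the time series. Some control of the dependence is still needed, and the condition of Rio \cite{rio} is an attractive choice. It only involves Lipschitz functions of the future, it covers processes that are not mixing \cite{dedecker}, and it yields a Hoeffding inequality. It was used for prediction in \cite{aw}. Alquier and Li \cite{al} then proved a PAC-Bayesian oracle inequality under this condition for every convex Lipschitz loss, and applied it to quantile forecasting. For a family of predictors with $d$ parameters, their remainder is of order $(\cB+\cC)\sqrt{d/n}$ up to a logarithm, where $\cB$ bounds the series and $\cC$ is the dependence constant; see \cite[Theorems 5 and 6]{alw}.

There are good reasons to expect a much smaller remainder. For independent data, a convex Lipschitz loss can be learned over a Euclidean ball at the rate $n^{-1/2}$ in every dimension \cite{ssss}. A Gibbs measure with a Gaussian prior does so \cite{gll}. Duchi et al.\ \cite{emd} showed that the rate remains free of the dimension for series that mix in total variation: one divides $n$ by the mixing time. See also \cite{ad,mr}. Since Rio's condition preserves the rate $n^{-1/2}$ for every finite family of predictors, one may ask whether it preserves this dimension-free rate too.

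We prove that it does not, and we determine the price. Consider Lipschitz predictors with a fixed number of lags, indexed linearly by a convex subset of the Euclidean unit ball. Take $\cC$ between $1$ and $n$, and the other constants equal to $1$. In the worst case over such problems, the minimax expected excess risk is of order
\begin{equation}
\label{eq_intro}
\min\left\{ d^{1/4}\sqrt{\frac{\cC}{n}},\ \left(\frac{\cC}{n}\right)^{1/3}\right\}.
\end{equation}
So the factor $\cC\sqrt d$ in the known bounds can be replaced by its square root, and the logarithm can be removed. For $d\le (n/\cC)^{2/3}$ no further improvement is possible. For larger $d$ the dimension stops mattering, but the exponent of $n$ is $1/3$. We give two examples for the lower bound, one of them with the quantile loss. The upper bound is attained by the estimator of \cite{al}, with another prior and a lower temperature.

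Our arguments owe several ideas to earlier work. Repeating a random sign for many steps is the usual way to obtain a lower bound in terms of a mixing time \cite{emd}. Applied directly, it only gives $\sqrt{\cC/n}$. Our examples use series of very small amplitude, which Rio's condition allows to have a much longer memory. The upper bound is a stability argument \cite{be}. It combines the stability of strongly log-concave Gibbs measures, used for independent data by Gopi, Lee and Liu \cite{gll}, with a block version of the martingale of \cite{rio}. Upper bounds of order $n^{-1/3}$ also come from delay arguments when the bias at lag $m$ is of order $1/m$; see \cite{acn}. To our knowledge, the rate $d^{1/4}n^{-1/2}$ is new in this problem, as is the fact that $n^{-1/3}$ cannot be improved under Rio's condition.

Sections~\ref{section_context} and~\ref{section_gibbs} describe the problem and the estimator. Section~\ref{section_results} contains the general lower and upper bounds, and a choice of the temperature that does not use $\cC$. Section~\ref{section_quantile} deals with quantile prediction. The proofs are gathered in Section~\ref{section_proofs}.

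\section{The context}
\label{section_context}

We keep the framework of \cite{al}. The data are $n$ consecutive values $X_1,\dots,X_n$ of a stationary series $(X_t)_{t\in\mathbb Z}$ in $\R^p$. We write $\|\cdot\|$ for Euclidean norms and $\F_t=\sigma(X_i,\,i\le t)$. For an integer $0\le k<n$, we are given predictors $f_\theta:(\R^p)^k\to\R^p$ that are linear in $\theta\in\R^d$, and a set $\Theta\subset\R^d$. When $k=0$ the predictors are constants.

\begin{dfn}
Given a loss $\ell$, the risk of a function $f:(\R^p)^k\to\R^p$ is
$$R(f)=\E\,\ell\bigl(f(X_{t-1},\dots,X_{t-k}),X_t\bigr),$$
and $R(\theta)=R(f_\theta)$. The excess risk of $f$ is $R(f)-\inf_\Theta R$.
\end{dfn}

The next three assumptions are those of \cite{al,alw}.

\medskip
\noindent {\bf Assumption LipLoss}: $\ell(x,x')=g(x-x')$, where $g$ is convex, nonnegative and $K$-Lipschitz, and $g(0)=0$.

\medskip
\noindent {\bf Assumption WeakDep}: $\|X_0\|\le\cB$ almost surely. Moreover, for every $j\geq 1$ and every $F:(\R^p)^j\to\R$ that is $1$-Lipschitz for the distance $\sum_i\|x_i-y_i\|$,
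$$\bigl|\E[F(X_1,\dots,X_j)\mid\F_0]-\E F(X_1,\dots,X_j)\bigr|\le\cC\quad\text{almost surely}.$$
In the notation of \cite{dedecker}, this reads $\sup_j\theta_{\infty,j}(1)\le\cC$.

\medskip
\noindent {\bf Assumption Lip}: for each $\theta\in\Theta$ there are $a_1(\theta),\dots,a_k(\theta)\ge0$, with sum at most $L$, such that $\|f_\theta(x)-f_\theta(y)\|\le\sum_j a_j(\theta)\|x_j-y_j\|$ for all $x,y$.

\medskip
We measure the size of the family as in stochastic convex optimization.

\medskip
\noindent {\bf Assumption Ball}: $\Theta$ is a compact convex subset of the Euclidean unit ball of $\R^d$, with nonempty interior. There is $A>0$ such that $\|f_\theta(x)\|\le A\|\theta\|$ for all $\theta\in\R^d$ and all $x$ with $\max_j\|x_j\|\le\cB$.

\begin{exm}
Let $f_\theta=\sum_{j=1}^d\theta_j\varphi_j$ for a dictionary with $\sum_j\|\varphi_j(x)\|^2\le A^2$. Then the inequality in {\bf Ball} holds. A parameter set of another radius, such as the $\ell_1$ ball of $\R^4$ used in \cite{al}, is handled by rescaling the dictionary.
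\end{exm}

\section{Gibbs estimator}
\label{section_gibbs}

The empirical risk is $r_n(\theta)=\frac1{n-k}\sum_{t=k+1}^n\ell(f_\theta(X_{t-1},\dots,X_{t-k}),X_t)$. Throughout the paper, the prior $\pi$ is the Gaussian distribution $\mathcal N(0,I_d/d)$ conditioned on $\Theta$.

\begin{dfn}[Gibbs estimator]
For $\lambda>0$, let $\hat\rho_\lambda$ be the probability measure proportional to $e^{-\lambda r_n(\theta)}\pi({\rm d}\theta)$, and let $\hat\theta_\lambda=\int\theta\,\hat\rho_\lambda({\rm d}\theta)$.
\end{dfn}

This is the estimator of \cite{catoni,al}. With our prior, $\hat\rho_\lambda$ is strongly log-concave for every sample.

\section{Theoretical results}
\label{section_results}

The rate is expressed through the quantities
$$T=\frac{(1+L)\,\cC}{A},\qquad m_n=\max\Bigl\{1,\ \min\bigl\{T\sqrt d,\ (T^2n)^{1/3},\ n\bigr\}\Bigr\},\qquad \psi_n=\sqrt{\frac{m_n}{n}}.$$
For $1\le T\le n$, the rate $\psi_n$ is \eqref{eq_intro} with $T$ in place of $\cC$. We begin with the simplest family of predictors.

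\begin{thm}[Lower bound]
\label{thm_lower}
Let $n,d\ge1$, $0<A\le\cB$ and $\cC\ge0$. Take $p=d$, $k=0$, the loss $\ell(x,x')=\max_j|x_j-x'_j|$, and the constant predictors $f_\theta=A\theta$ indexed by the unit ball $\Theta$. Thus {\bf LipLoss}, {\bf Lip} and {\bf Ball} hold with $K=1$ and $L=0$. For every estimator $\hat\theta$ with values in $\R^d$, there is a stationary series satisfying {\bf WeakDep} such that
$$\E R(\hat\theta)-\inf_\Theta R\ \ge\ \frac{A\psi_n}{48}.$$
There is also such a series for which the excess risk is at least half of this bound with probability at least $1/11$.
\end{thm}

The number $m_n$ plays the role of a mixing time. Under {\bf WeakDep}, a series of amplitude $h$ may stay frozen for about $\cC/h$ steps. The family contains a cube of side $h\asymp A/\sqrt d$, and on this cube the loss is fully sensitive to such a series. This gives the first term $T\sqrt d$. The series in the proof depend on $n$. They are Markov chains with mixing time of order $m_n$, so there is no conflict with \cite{emd}. The next theorem shows that nothing worse can happen.

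\begin{thm}[Oracle inequality]
\label{thm_upper}
Assume {\bf LipLoss}, {\bf WeakDep}, {\bf Lip} and {\bf Ball}. Let $m\ge\max(k,m_n)$ be an integer, and put
\begin{equation}
\label{eq_lambda}
\lambda=\frac{d\,(n-k)}{4KA\sqrt{mn}}.
\end{equation}
Then, almost surely,
$$\E\bigl[R(\hat\theta_\lambda)\mid\F_0\bigr]\ \le\ \inf_\Theta R+\frac{26\,KA}{1-k/n}\sqrt{\frac mn}.$$
\end{thm}

If $k\le\min(m_n,n/2)$, the choice $m=\lceil m_n\rceil$ gives an expected excess risk of at most $74KA\psi_n$. This matches Theorem~\ref{thm_lower} for all $n$, $d$ and $\cC$. When $d\le n^{2/3}$ and the other constants are fixed, $\lambda$ is of order $d^{3/4}\sqrt n$. The PAC-Bayesian bounds of \cite{al,alw} suggest the smaller value $\sqrt{dn}$.

Theorem~\ref{thm_upper} is a bound in expectation, and its tuning uses $\cC$. Adaptation to this constant was raised as a question in \cite{al}. A standard validation step deals with both points. Given $\varepsilon\in(0,1)$, put $j_\varepsilon=\lceil\log_2(2/\varepsilon)\rceil$ and $n'=\lfloor n/(2j_\varepsilon)\rfloor$. Cut the first $j_\varepsilon n'$ observations into $j_\varepsilon$ consecutive segments of length $n'$. On each segment, compute the Gibbs estimators given by \eqref{eq_lambda}, with $n'$ in place of $n$, for all $m\in\{1,2,4,\dots\}$ up to $2n'$. Let $\tilde\theta$ be the one with the smallest empirical risk on the last $\lceil n/2\rceil$ observations. From now on, $c$ denotes a numerical constant whose value may change.

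\begin{cor}
\label{cor_adapt}
Under the assumptions of Theorem~\ref{thm_upper}, if $n'\ge2k+2$, then with probability at least $1-\varepsilon$,
$$R(\tilde\theta)\le\inf_\Theta R+cKA\sqrt{\frac{(k+m_n)\log(2/\varepsilon)+(k+1+T)\log\log(3n)}{n}}.$$
\end{cor}

For fixed $k$, $\varepsilon$ and $T>0$, the remainder is of order $KA\psi_n$ as soon as $d\ge(\log\log n)^2$.

\section{Application to quantile prediction}
\label{section_quantile}

\subsection{A lower bound for the quantile loss}

In the application of \cite{al}, the first coordinate of $X_t$ is the quantity to forecast, and the rest of $X_t$ is a leading indicator. The loss is the quantile loss of \cite{kb} on the first coordinate:
$$\ell_\tau(x,x')=\max\bigl\{\tau(x'_1-x_1),\ (\tau-1)(x'_1-x_1)\bigr\},\qquad\tau\in(0,1).$$
It satisfies {\bf LipLoss} with $K=1$. The rate $\psi_n$ is optimal in this setting too, even for forecasts that leave the span of the dictionary.

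\begin{thm}
\label{thm_quantile}
Let $n\ge2$, $d\ge1$, $p\ge2+\log_2d$, $k=1$, $L\ge1$ and $0<A\le\min(\cB,\cC)$. There are a linear family $(f_\theta)$ and a set $\Theta$, depending on these parameters and satisfying {\bf Lip} and {\bf Ball}, with the following property. For every $\tau\in(0,1)$ and every function $\hat f:\R^p\to\R^p$ built from the data, there is a stationary series satisfying {\bf WeakDep} such that, for the loss $\ell_\tau$,
$$\E R(\hat f)-\inf_\Theta R\ \ge\ \frac{\tau(1-\tau)A\psi_n}{72}.$$
There is also such a series for which the excess risk is at least half of this bound with probability at least $1/11$.
\end{thm}

For fixed $\tau$, Theorem~\ref{thm_upper} is therefore sharp in $n$, $d$, $A$, $L$ and $\cC$ at once, in the stated range. In the example, the series to forecast is i.i.d., and the family contains a best predictor among all functions of $X_{t-1}$. The difficulty is that the link between the indicator and the target changes slowly.

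\subsection{A case where the dimension is harmless}

Theorem~\ref{thm_lower} uses the whole ball and a multivariate loss. Theorem~\ref{thm_quantile} uses a scalar loss, and a set $\Theta$ on which each coefficient is small. These features cannot be combined: when {\bf Lip} holds on the whole ball, a scalar loss can be learned at a nearly parametric rate in every dimension.

\begin{thm}
\label{thm_free}
Assume {\bf LipLoss}, {\bf WeakDep}, {\bf Lip} and {\bf Ball}. Assume also that $\Theta$ is the unit ball and that $g$ depends on the first coordinate only. Let $N=n-k\ge2$ and $T'=2+2k+(1+kL)\cC/(A+\cB)$. Then, for every $\lambda>0$,
$$\E R(\hat\theta_\lambda)\le\inf_\Theta R+\frac{3d}{2\lambda}+cK(A+\cB)\sqrt{\frac{T'}{N}}\,(\log N)^2.$$
\end{thm}

The term $3d/(2\lambda)$ can be made as small as we wish. The theorem covers linear quantile regression on any number of indicators, provided that {\bf WeakDep} holds for the whole vector.

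\section{Conclusion}

For convex Lipschitz losses and Lipschitz predictors indexed linearly by a convex subset of a Euclidean ball, Rio's condition acts in the worst case as a mixing time $m_n$. This time grows like $\sqrt d$ until it reaches the order $n^{1/3}$. A suitably tuned Gibbs estimator is optimal in both regimes. We do not know whether the logarithms in Theorem~\ref{thm_free} are needed, nor what the exact rate is when the dimension $p$ of the series is too small for our examples.

\section{Proofs}
\label{section_proofs}

\subsection{Some preliminary lemmas}

We write $\rho(\phi)=\int\phi\,{\rm d}\rho$. For a function $\phi$ on $\Theta$, we denote by $\|\phi\|_\infty$ its supremum norm and by $\Lip(\phi)$ its Lipschitz constant.

Both lower bounds use the same Markov chain. Put
$$q=\min\{d,\lceil\psi_n^{-2}\rceil\},\qquad\gamma=\psi_n\sqrt q/6.$$
As $\psi_n\le1$, we have $q\le2\psi_n^{-2}$, so $\gamma<1$. For $s\in\{-1,1\}^q$, consider the distribution that gives mass $(1+\gamma s_j\xi)/(2q)$ to each $(j,\xi)\in\{1,\dots,q\}\times\{-1,1\}$. Let $(J_t,\xi_t)_{t\in\mathbb Z}$ be the stationary chain that is redrawn from this distribution with probability $1/m_n$ at each step, and otherwise does not move.

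\begin{lemma}
\label{lem_chain}
(i) Replace the state at time $0$ by an independent copy, and keep all later redraws. The expected number of times $t\ge1$ at which the chain is modified is at most $T\sqrt q$.

(ii) Let $s$ be uniform on $\{-1,1\}^q$. Let $b\in[-1,1]^q$ be a function of $(J_t,\xi_t)_{1\le t\le n}$ and of variables independent of $s$ and of the chain. Then $Z=\frac1q\sum_js_jb_j$ satisfies $\E Z\le1/4$ and $\mathbb P(Z<3/8)\ge1/11$.
\end{lemma}

\noindent {\it Proof of Lemma~\ref{lem_chain}.}
(i) The expected number is at most $\sum_{t\ge1}(1-1/m_n)^t=m_n-1$. If $m_n>1$, then $m_n\le T\sqrt d$ and $m_n^3\le T^2n$. The last inequality means $m_n\le T/\psi_n$. Hence $m_n\le T\sqrt q$.

(ii) This is Assouad's argument; see \cite[Chapter 2]{tsybakov}. The path on $\{1,\dots,n\}$ is determined by the redraw times and by a number of independent draws. The mean of this number is at most $1+n/m_n\le2\psi_n^{-2}$. Condition on the redraw times and on the indices drawn, and let $n_j$ be the number of draws with index $j$. Only the signs of these $n_j$ draws depend on $s_j$. Their laws under $s_j=1$ and $s_j=-1$ have Hellinger affinity $(1-\gamma^2)^{n_j/2}$. Their total variation distance is thus at most $\sqrt{1-(1-\gamma^2)^{n_j}}\le\gamma\sqrt{n_j}$. It follows that
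$$\E[s_jb_j]\le\gamma\sqrt{\E n_j}\le\gamma\sqrt{2\psi_n^{-2}/q}=\sqrt2/6\le1/4.$$
Markov's inequality for $Z+1\ge0$ gives $\mathbb P(Z\ge3/8)\le10/11$.
\hfill $\blacksquare$

\medskip
We turn to Gibbs measures. For a continuous convex function $V$ on $\Theta$, let $\rho_V$ be the probability measure proportional to $e^{-V}\pi$. For continuous $\phi$, define the seminorm
$$|\phi|_*=\sup_V\sqrt{\mathrm{Var}_{\rho_V}(\phi)}.$$
We use the Brascamp--Lieb inequality \cite{bl} in the following form. If a probability measure on a convex body has a density proportional to $e^{-V(\theta)-\alpha\|\theta\|^2/2}$ with $V$ convex and $\alpha>0$, then the variance of any $\phi$ is at most $\Lip(\phi)^2/\alpha$. Therefore
\begin{equation}
\label{eq_BL}
|\phi|_*\le\min\bigl\{\Lip(\phi)/\sqrt d,\ \|\phi\|_\infty\bigr\}.
\end{equation}
Part (ii) of the next lemma is classical \cite{kv,gll}.

\begin{lemma}
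\label{lem_gibbs}
Let $V,W$ be continuous convex functions on $\Theta$, and let $\phi$ be continuous.

(i) $|\rho_V(\phi)-\rho_W(\phi)|\le|\phi|_*\min\bigl\{|V-W|_*,\ \sqrt{2\|V-W\|_\infty}\bigr\}$.

(ii) $\rho_V(V)\le\min_\Theta V+3d/2$.
\end{lemma}

\noindent {\it Proof of Lemma~\ref{lem_gibbs}.}
(i) Put $\Delta=W-V$. For $a\in[0,1]$ the function $V+a\Delta$ is convex, and $\rho_a=\rho_{V+a\Delta}$ satisfies $\frac{\rm d}{{\rm d}a}\rho_a(\phi)=-\mathrm{Cov}_{\rho_a}(\phi,\Delta)$. So
$$|\rho_V(\phi)-\rho_W(\phi)|\le|\phi|_*\int_0^1\sqrt{\mathrm{Var}_{\rho_a}(\Delta)}\,{\rm d}a.$$
The integral is at most $|\Delta|_*$. Its square is also at most $\int_0^1\mathrm{Var}_{\rho_a}(\Delta)\,{\rm d}a=\rho_0(\Delta)-\rho_1(\Delta)\le2\|\Delta\|_\infty$.

(ii) Let $U(\theta)=V(\theta)+d\|\theta\|^2/2$ and $z(a)=\int_\Theta e^{-a(U-\min U)}{\rm d}\theta$. For $a\ge1$, restrict this integral to the image of $\Theta$ under the homothety of ratio $1/a$ centred at a minimizer of $U$. Convexity gives $z(a)\ge a^{-d}z(1)$. Differentiating at $a=1$, we get $\rho_V(U)\le\min U+d$. It remains to use $V\le U\le V+d/2$.
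\hfill $\blacksquare$

\medskip
For integers $u,v\geq0$, consider the following random function on $\Theta$, where empty sums are zero:
$$S_{u,v}(\theta)=\frac1{KA}\sum_{\max(u,k)<t\le\min(v,n)}\ell\bigl(f_\theta(X_{t-1},\dots,X_{t-k}),X_t\bigr).$$
Put $S=S_{0,n}=(n-k)r_n/(KA)$. By {\bf LipLoss} and {\bf Ball}, each normalized term is convex and $1$-Lipschitz in $\theta$. Moreover $S_{v+k,n}=\Phi_v(X_{v+1},\dots,X_n)$ for a deterministic map $\Phi_v$. Each observation enters once as a target and at most once at each lag, so {\bf LipLoss} and {\bf Lip} give
\begin{equation}
\label{eq_Phi}
\|\Phi_v(x)-\Phi_v(y)\|_\infty\le\frac{1+L}{A}\sum_i\|x_i-y_i\|.
\end{equation}

\begin{lemma}
\label{lem_blocks}
Assume {\bf LipLoss}, {\bf WeakDep}, {\bf Lip} and {\bf Ball}. Let $m\ge\max(k,1)$ be an integer. Put $M=\lceil n/m\rceil$, $t_b=\min(bm,n)$, $\E_b=\E[\,\cdot\mid\F_{t_b}]$ and $D_b=\E_bS-\E_{b-1}S$, so that $S=\E_0S+\sum_{b=1}^MD_b$. Almost surely, $\|\E_0S-\E S\|_\infty\le T$, and $D_b=U_b+H_b$, where $U_b$ and $H_b$ are $\F_{t_b}$-measurable and
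$$\Lip(U_b)\le4m,\qquad\|H_b\|_\infty\le2T.$$
\end{lemma}

\noindent {\it Proof of Lemma~\ref{lem_blocks}.}
We use regular conditional distributions, so all these functions are continuous in $\theta$. Let $G_b=\E_bS_{t_b+k,n}-\E S_{t_b+k,n}$. Apply {\bf WeakDep} and \eqref{eq_Phi} to each $\theta$ in a countable dense set. This gives $\|G_b\|_\infty\le T$ almost surely. The first claim follows because $G_0=\E_0S-\E S$.

Put $H_b=G_b-G_{b-1}$, $u=t_{b-1}$ and $v=t_b$. Since $S_{0,u}$ is $\F_u$-measurable,
$$U_b=D_b-H_b=\E_bS_{u,v+k}-\E_{b-1}S_{u,u+k}-\E S_{u+k,v+k}.$$
These three sums have at most $(m+k)+k+m\le4m$ terms in all.
\hfill $\blacksquare$

\medskip
The last lemma is only needed for Theorem~\ref{thm_free}. Its proof is a PAC-Bayesian chaining argument in the spirit of \cite{ab}, based on the supermartingale of \cite{bt}.

\begin{lemma}
\label{lem_local}
Let $N\ge2$ and let $\tilde g:\R\to\R$ be $1$-Lipschitz. Let $E$ be a finite subset of the unit ball of a Euclidean space, and let $x\in E$. Let $\kappa_1,\dots,\kappa_M$, with $M\le N$, be random probability measures on $E$, adapted to a filtration $(\mathcal G_b)$. Put $\bar\kappa_b=\E[\kappa_b\mid\mathcal G_{b-1}]$, $\mu=\sum_b(\kappa_b-\bar\kappa_b)$ and $v=\sum_b\E\,\kappa_b(\|\cdot-x\|^2)$. Then
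$$\E\sup_{\|w\|\le2}\mu\bigl(\tilde g(\langle w,\cdot\rangle)\bigr)\le c\,\bigl(\sqrt v\log N+1/N\bigr).$$
\end{lemma}

\noindent {\it Proof of Lemma~\ref{lem_local}.}
Fix a function $\phi$ on $E$ and $a>0$, and let $\eta_b=a(\kappa_b-\bar\kappa_b)(\phi)$. For all real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. Hence the exponential of $\sum_b(\eta_b-\frac12\eta_b^2-\frac12\E[\eta_b^2\mid\mathcal G_{b-1}])$ has mean at most $1$. By Jensen's inequality, $\eta_b^2+\E[\eta_b^2\mid\mathcal G_{b-1}]\le a^2(2\kappa_b+3\bar\kappa_b)(\phi^2)$. So the measure $\nu=\sum_b(2\kappa_b+3\bar\kappa_b)$ satisfies
\begin{equation}
\label{eq_super}
\E\exp\Bigl(a\mu(\phi)-\frac{a^2}2\nu(\phi^2)\Bigr)\le1,\qquad\E\,\nu(\|\cdot-x\|^2)=5v.
\end{equation}

Let $\hat w$ be a measurable maximizer in the statement. Let $\hat y$ be a point nearest to $\langle\hat w,x\rangle$ in the grid $N^{-2}\mathbb Z\cap[-2,2]$, which has at most $5N^2$ points. Let $\Gamma$ be a standard Gaussian vector, and define
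\begin{align*}
\phi^0_{y,w}(z)&=\tilde g(y+\langle w,z-x\rangle)-\tilde g(y),\\
\phi^i_{y,w}&=\phi^0_{y,w}-\E_\Gamma\,\phi^0_{y,\,w+\sqrt3\,2^{-i}\Gamma}\qquad(i\ge1).
\end{align*}
On the pairs $(y,w)$, consider the measure $\rho_i=\delta_{\hat y}\otimes\mathcal N(\hat w,4^{-i}I)$. Let $\pi_i$ be the product of the uniform law on the grid and $\mathcal N(0,4^{-i}I)$. With $\mathcal K$ the Kullback divergence,
$$\mathcal K(\rho_i,\pi_i)\le\Lambda_i:=2\cdot4^i+\log(5N^2),\qquad\int\phi^i_{y,w}(z)^2\,{\rm d}\rho_i\le5\cdot4^{-i}\|z-x\|^2.$$
Integrate \eqref{eq_super}, for $\phi=\phi^i_{y,w}$, with respect to $\pi_i$. Then use the variational inequality $\rho_i(F)\le\log\pi_i(e^F)+\mathcal K(\rho_i,\pi_i)$, see \cite{catoni}, and Jensen's inequality. We obtain
$$\E\,\mu\Bigl(\int\phi^i_{y,w}\,{\rm d}\rho_i\Bigr)\le\inf_{a>0}\Bigl\{\frac{\Lambda_i}a+\frac{25}2\,a\,4^{-i}v\Bigr\}\le10\sqrt v+2^{-i}\sqrt{50v\log(5N^2)}.$$
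We sum over $0\le i\le i_*=\lceil2\log_2N\rceil$. The right-hand sides add up to at most $c\sqrt v\log N$. The functions $\int\phi^i_{y,w}\,{\rm d}\rho_i$ telescope to $\E_\Gamma\,\phi^0_{\hat y,\,\hat w+2^{-i_*}\Gamma}$, which is within $3N^{-2}$ of $\tilde g(\langle\hat w,\cdot\rangle)-\tilde g(\hat y)$ on $E$. The measure $\mu$ vanishes on constants and has total variation at most $2N$, so this error costs at most $6/N$.
\hfill $\blacksquare$

\subsection{Proof of Theorems \ref{thm_lower} and \ref{thm_quantile}}

To check the dependence inequality in {\bf WeakDep}, it is enough to construct a copy $(X'_t)_{t\ge1}$ of $(X_t)_{t\ge1}$ that is independent of $\F_0$ and satisfies $\sum_{t\ge1}\E[\|X_t-X'_t\|\mid\F_0]\le\cC$. The bound in Lemma~\ref{lem_chain}(i) only involves the redraw times after $0$, so it also holds conditionally on $\F_0$.

\medskip
\noindent {\it Proof of Theorem~\ref{thm_lower}.}
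Let $h=A/(2\sqrt q)$ and $X_t=h\,\xi_t\,e_{J_t}$, where $(e_j)$ is the canonical basis of $\R^d$. Then $\|X_t\|\le\cB$. The coupling of Lemma~\ref{lem_chain}(i) costs at most $2hT\sqrt q=\cC$, so {\bf WeakDep} holds for each $s$.

Given $\theta\in\R^d$, let $b_j$ be the projection of $A\theta_j/h$ on $[-1,1]$, and let $Z=\frac1q\sum_{j\le q}s_jb_j$. By looking at the coordinate $J_t$ alone, we find
$$R(\theta)\ge\E|A\theta_{J_t}-h\xi_t|\ge h\,\E[1-b_{J_t}\xi_t]=h(1-\gamma Z).$$
Now let $\theta^*=\frac h{2A}(s,0,\dots,0)$, which belongs to $\Theta$. The coordinate $J_t$ of $A\theta^*-X_t$ has modulus $h(1-s_{J_t}\xi_t/2)\ge h/2$. All other coordinates have modulus at most $h/2$. Hence $R(\theta^*)=h(1-\gamma/2)$, and
$$R(\theta)-\inf_\Theta R\ge h\gamma\Bigl(\frac12-Z\Bigr)=\frac{A\psi_n}{12}\Bigl(\frac12-Z\Bigr).$$
Apply this to $\theta=\hat\theta$. By Lemma~\ref{lem_chain}(ii), both claims hold on average over $s$. Each of them therefore holds for some $s$.
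\hfill $\blacksquare$

\medskip
\noindent {\it Proof of Theorem~\ref{thm_quantile}.}
We first build the predictors. Let $h=A/(18\sqrt q)$ and $\delta=4h/L$. By a comparison of volumes, a maximal $\delta/2$-separated subset of the ball of radius $\delta$ in $\R^{p-1}$ has at least $2^{p-1}\ge2d$ points. Choose $2d$ of them, and call them $u_{j,e}$ for $j\le d$ and $e=\pm1$. For $(y,z)\in\R\times\R^{p-1}$, put
$$\varphi_j(y,z)=h\sqrt q\sum_{e=\pm1}e\,\Bigl(1-\frac{4\|z-u_{j,e}\|}{\delta}\Bigr)_+.$$
Let $f_\theta=(\sum_j\theta_j\varphi_j,0,\dots,0)$ and
$$\Theta=\bigl\{\theta\in\R^d:\ \|\theta\|\le1,\ \max_j|\theta_j|\le q^{-1/2}\bigr\}.$$
The $2d$ bumps are nonzero on disjoint open balls. So $\|f_\theta(x)\|\le h\sqrt q\,\|\theta\|\le A\|\theta\|$. For the same reason, $f_\theta$ is Lipschitz with constant $4h/\delta=L$ when $\theta\in\Theta$. This proves {\bf Ball} and {\bf Lip}.

We now build the series. Let $(\zeta_t)$ be i.i.d.\ signs with $\mathbb P(\zeta_t=-1)=\tau$, independent of the chain, and put
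$$X_t=\bigl(h\zeta_t,\ u_{J_t,\,\xi_t\zeta_{t+1}}\bigr).$$
This series is stationary, and $\|X_t\|\le5h\le\cB$. The past $\F_0$ only involves $(J_t,\xi_t)_{t\le0}$ and $(\zeta_t)_{t\le1}$. We obtain $X'$ by replacing $(J_0,\xi_0)$ and $\zeta_1$ by independent copies. For $t\ge1$, the sign $\zeta_1$ only appears in the first coordinate of $X_1$. By Lemma~\ref{lem_chain}(i), the coupling costs at most
$$2h+2\delta T\sqrt q\le\frac A9+\frac{4(1+L)}{9L}\,\cC\le\cC.$$
So {\bf WeakDep} holds for each $s$.

Finally we compute the risk of a fixed function $f$. Let $\hat y$ be the first coordinate of $f(X_0)$, projected on $[-h,h]$. The projection does not increase the loss. Separating the even and odd parts of $\hat y$ in the sign $\xi_0\zeta_1$, we can write
$$\hat y=a(\zeta_0,J_0)+h\,b(\zeta_0,J_0)\,\xi_0\zeta_1,\qquad|b|\le1,$$
where the functions $a$ and $b$ depend on $f$ only. Since $|\hat y|\le h$, the loss of $\hat y$ is $\chi\cdot(h\zeta_1-\hat y)$, with $\chi=\tau-\mathbf 1\{\zeta_1=-1\}$. We have $\E\chi=0$ and $\E[\chi\zeta_1]=2\tau(1-\tau)$, and $\zeta_1$ is independent of $(\zeta_0,J_0,\xi_0)$. With $b_j=\E\,b(\zeta_0,j)$ and $Z=\frac1q\sum_{j\le q}s_jb_j$, this gives
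$$R(f)\ge2\tau(1-\tau)\,h\,(1-\gamma Z).$$
For $\theta^*=q^{-1/2}(s,0,\dots,0)\in\Theta$, the forecast is $hs_{J_0}\xi_0\zeta_1$, and equality holds with $Z=1$. Hence
$$R(f)-\inf_\Theta R\ge2\tau(1-\tau)h\gamma(1-Z)=\frac{\tau(1-\tau)A\psi_n}{54}\,(1-Z).$$
We apply this to $f=\hat f$ and conclude by Lemma~\ref{lem_chain}(ii), as before.
\hfill $\blacksquare$

\subsection{Proof of Theorem \ref{thm_upper} and Corollary \ref{cor_adapt}}

\noindent {\it Proof of Theorem~\ref{thm_upper}.}
The excess risk of a point of $\Theta$ is at most $2KA$, so we may assume that $m<n$. As $m\ge m_n$, at least one of the following holds:
$$\text{(a)}\ \ T\le m/\sqrt d,\qquad\qquad\text{(b)}\ \ T\le m\sqrt{m/n}.$$
In both cases $T\le\sqrt{mn}$. Put $\beta=d/(4\sqrt{mn})$, so that $\hat\rho_\lambda=\rho_{\beta S}$. With the notation of Lemma~\ref{lem_blocks}, the main step is to prove that for each $b$,
\begin{equation}
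\label{eq_block}
\bigl|\E_0\,\hat\rho_\lambda(D_b)\bigr|\le9m\sqrt{m/n}.
\end{equation}

Let $u=t_{b-1}$, $v=t_b$ and $Y=(X_{v+1},\dots,X_n)$. Then $S=S_{0,u}+S_{u,v+k}+\Phi_v(Y)$. We remove the middle term, and then resample the future. That is, we define
$$\rho^y=\rho_{\beta(S_{0,u}+\Phi_v(y))},\qquad\bar\rho=\int\rho^y\,P_Y({\rm d}y),$$
where $P_Y$ is the unconditional law of $Y$. The measure $\bar\rho$ is $\F_u$-measurable and $\E_{b-1}D_b=0$. Therefore $\E_0\,\bar\rho(D_b)=0$.

Let $\phi$ be an $\F_v$-measurable continuous function on $\Theta$. Since $\Lip(S_{u,v+k})\le2m$, Lemma~\ref{lem_gibbs}(i) and \eqref{eq_BL} give
$$|\hat\rho_\lambda(\phi)-\rho^Y(\phi)|\le|\phi|_*\,\frac{2m\beta}{\sqrt d}.$$
Put $\omega(a)=\min(a,\sqrt{2a})$. The same lemma, with \eqref{eq_BL} and \eqref{eq_Phi}, gives
$$|\rho^y(\phi)-\rho^{y'}(\phi)|\le|\phi|_*\;\omega\Bigl(\beta\,\frac{1+L}A\sum_i\|y_i-y'_i\|\Bigr).$$
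The vector $Y$ takes its values in a compact set. By separability, the inequality in {\bf WeakDep} holds almost surely for all $1$-Lipschitz functions of $Y$ at once. By Kantorovich--Rubinstein duality, the law of $Y$ given $\F_v$ can then be coupled with $P_Y$ so that $\sum_i\|y_i-y'_i\|$ has mean at most $\cC$. The function $\omega$ is concave and increasing, so Jensen's inequality yields
\begin{equation}
\label{eq_stab}
\bigl|\E_b\,\hat\rho_\lambda(\phi)-\bar\rho(\phi)\bigr|\le|\phi|_*\Bigl(\frac{2m\beta}{\sqrt d}+\omega(\beta T)\Bigr).
\end{equation}

In case (a), we take $\phi=D_b$. By Lemma~\ref{lem_blocks} and \eqref{eq_BL}, $|D_b|_*\le4m/\sqrt d+2T\le6m/\sqrt d$. Thus
$$\bigl|\E_0\,\hat\rho_\lambda(D_b)\bigr|\le\frac{6m}{\sqrt d}\cdot\frac{3m\beta}{\sqrt d}=\frac92\,m\sqrt{m/n}.$$
In case (b), we take $\phi=U_b$ in \eqref{eq_stab}, and use $|\hat\rho_\lambda(H_b)-\bar\rho(H_b)|\le4T$. Thus
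$$\bigl|\E_0\,\hat\rho_\lambda(D_b)\bigr|\le\frac{4m}{\sqrt d}\Bigl(\frac{2m\beta}{\sqrt d}+\sqrt{2\beta T}\Bigr)+4T\le(2+2\sqrt2+4)\,m\sqrt{m/n}.$$
This proves \eqref{eq_block}.

There are $M\le2n/m$ blocks. Summing \eqref{eq_block} and using $\|\E_0S-\E S\|_\infty\le T$, we get
$$\E_0\,\hat\rho_\lambda(\E S)\le\E_0\,\hat\rho_\lambda(S)+18\sqrt{mn}+T.$$
Let $\theta^*$ minimize $R$ on $\Theta$. By Lemma~\ref{lem_gibbs}(ii),
$$\E_0\,\hat\rho_\lambda(S)\le\E_0S(\theta^*)+\frac{3d}{2\beta}\le\E S(\theta^*)+T+6\sqrt{mn}.$$
Hence $\E_0\,\hat\rho_\lambda(\E S)\le\E S(\theta^*)+26\sqrt{mn}$. To conclude, note that $\E S=(n-k)R/(KA)$, and that $R(\hat\theta_\lambda)\le\hat\rho_\lambda(R)$ by convexity.
\hfill $\blacksquare$

\medskip
\noindent {\it Proof of Corollary~\ref{cor_adapt}.}
Put $\bar m=k+1+\lfloor T\rfloor$. We may assume that $\bar m\le n/2$, since otherwise the remainder exceeds $2KA$ for $c$ large enough. Then $T\le n$, so $T\le m_n$ and $\bar m\le k+2m_n$.

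The grid contains a value $m$ between $\max(k,m_{n'})$ and twice this number, and $m_{n'}\le m_n$. Apply Theorem~\ref{thm_upper} and Markov's inequality on each segment. Given the earlier segments, the estimator computed with this $m$ has excess risk at most $104KA\sqrt{m/n'}$ with probability at least $1/2$. So, with probability at least $1-2^{-j_\varepsilon}\ge1-\varepsilon/2$, some candidate has excess risk at most $cKA\sqrt{(k+m_n)\log(2/\varepsilon)/n}$.

There are $Q\le j_\varepsilon(2+\log_2n)$ candidates. All of them are measurable with respect to the past of the validation sample. Apply Lemma~\ref{lem_blocks} to this sample, with blocks of length $\bar m$. For two candidates $\theta$ and $\theta'$, we have $|D_b(\theta)-D_b(\theta')|\le8\bar m+4T\le12\bar m$. Use the Azuma--Hoeffding inequality and a union bound over the pairs. With probability at least $1-\varepsilon/2$, each difference of two validation risks is within $cKA\sqrt{\bar m\log(2Q/\varepsilon)/n}$ of the difference of the risks. The result follows because $\log(2Q/\varepsilon)\le c(\log(2/\varepsilon)+\log\log(3n))$.
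\hfill $\blacksquare$

\subsection{Proof of Theorem \ref{thm_free}}

By Lemma~\ref{lem_gibbs}(ii) and convexity, $r_n(\hat\theta_\lambda)\le\min_\Theta r_n+3d/(2\lambda)$. It is therefore enough to bound $\E\sup_\Theta(R-r_n)$ by the last term of the theorem.

The first coordinate of $f_\theta(x)$ can be written $\langle\theta,\varphi(x)\rangle$. By {\bf Ball}, $\|\varphi(x)\|\le A$ on the range of the series. As {\bf Lip} holds on the whole unit ball, $\|\varphi(x)-\varphi(y)\|\le L\sum_j\|x_j-y_j\|$. Let $X_{t,1}$ be the first coordinate of $X_t$. The vector
$$Z_t=\frac{\bigl(\varphi(X_{t-1},\dots,X_{t-k}),\,X_{t,1}\bigr)}{A+\cB}$$
lies in the unit ball of $\R^{d+1}$. The loss of $\theta$ at time $t$ is $-K(A+\cB)\,\tilde g(\langle w,Z_t\rangle)$, where $w=(\theta,-1)$ and $\tilde g$ is $1$-Lipschitz.

We round $Z_t$ to a finite $1/N$-net of the unit ball, and keep the same notation. This changes $R-r_n$ by at most $4K(A+\cB)/N$. Let $P$ be the law of $Z_t$. For a signed measure $\mu$, put $[\mu]=\sup_{\|w\|\le2}\mu(\tilde g(\langle w,\cdot\rangle))$, which is sublinear in $\mu$. By stationarity, it remains to show that
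\begin{equation}
\label{eq_goal}
\E\Bigl[\sum_{t=1}^N\delta_{Z_t}-NP\Bigr]\le c\sqrt{NT'}\,(\log N)^2.
\end{equation}

For every $1$-Lipschitz $\phi$ and every $m\le N$, we have
\begin{equation}
\label{eq_Z}
\Bigl|\sum_{i=t+1}^{t+m}\bigl(\E(\phi(Z_i)\mid\F_t)-P(\phi)\bigr)\Bigr|\le T'.
\end{equation}
Indeed, the rounding contributes at most $2$, and the first $k$ terms contribute at most $2k$. Before rounding, the other terms add up to a Lipschitz function of $X_{t+1},\dots,X_{t+m}$ with constant $(1+kL)/(A+\cB)$, to which {\bf WeakDep} applies.

For $0\le j\le j_*=\lceil\log_2N\rceil$, put
$$\Sigma_j=\sum_{t=1}^N\mathbb P\bigl(Z_t\in\cdot\mid\F_{2^j\lfloor(t-1)/2^j\rfloor}\bigr),$$
and let $\Sigma_{-1}=\sum_{t=1}^N\delta_{Z_t}$. In $\Sigma_{j_*}$ all the terms are conditioned on $\F_0$. So \eqref{eq_Z} gives $[\Sigma_{j_*}-NP]\le2\min(T',2N)\le c\sqrt{NT'}$.

Now fix $0\le j<j_*$ and put $m=2^j$. Let $I_b$ be the set of the integers $t\le N$ with $(2b-1)m<t\le2bm$. Only the times in these sets contribute to $\Sigma_j-\Sigma_{j+1}$. Put $\mathcal G_b=\F_{2bm}$ and
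$$Q_b=P+\frac1m\sum_{t\in I_b}\Bigl(\mathbb P\bigl(Z_t\in\cdot\mid\F_{(2b-1)m}\bigr)-P\Bigr).$$
Each $Q_b$ is a $\mathcal G_b$-measurable probability measure. By \eqref{eq_Z}, its Wasserstein distance to $P$ is at most $T'/m$. Moreover,
$$\Sigma_j-\Sigma_{j+1}=m\sum_{1\le b\le N/m}\bigl(Q_b-\E(Q_b\mid\mathcal G_{b-1})\bigr).$$
The same statements hold for $j=-1$, with $m=1$, $Q_b=\delta_{Z_b}$ and $\mathcal G_b=\F_b$, because $T'\ge2$.

We couple all the $Q_b$ with the same measure $P$. The state space is finite, so optimal couplings can be chosen measurably. This gives $\mathcal G_b$-measurable probability measures $\kappa_b^x$ such that
$$Q_b=\sum_xP(x)\,\kappa^x_b,\qquad\sum_xP(x)\,\kappa_b^x(\|\cdot-x\|)\le\frac{T'}m.$$
All distances are at most $2$. So the numbers $v(x)=\sum_b\E\,\kappa_b^x(\|\cdot-x\|^2)$ satisfy $\sum_xP(x)v(x)\le2NT'/m^2$. We apply Lemma~\ref{lem_local} for each $x$, and then Jensen's inequality:
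$$\E[\Sigma_j-\Sigma_{j+1}]\le cm\sum_xP(x)\Bigl(\sqrt{v(x)}\log N+\frac1N\Bigr)\le c\sqrt{NT'}\log N.$$
Summing over the $j_*+1$ values of $j$ proves \eqref{eq_goal}.
\hfill $\blacksquare$

\end{document}
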